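# Learning Movement in Mirror Theory

Claude

*Autonomous unpublished manuscript*

## 1. Mirror Theory

In Mirror Theory (Brody, 1997), a chain of heads related by complementation is a single word, and phrases attach to words only as specifiers. Kobele, Collier, Taylor and Stabler (2002) study how grammars of this kind can be identified in the limit from dependency structures. They motivate these structures by three sorts of evidence: word order, affixation and selection. But the structures also contain an arc for every step of movement, so their learner is told what moved and where. We remove those arcs, and ask what it costs to learn a language whose movement is never shown.

The cost turns out to be governed by the steps that a phrase takes *before its last one*. Suppose that these stay within $r$ heads of the position where the phrase was selected. We give a polynomial time learner which uses only positive examples, never overgeneralizes, and makes $O(Kn^{4r+3})$ errors in all, where $n$ is the number of lexical items and $K$ the number of word endings (Theorem 1). Nothing bounds the length of last steps, the number of movement features, or the number of phrases in motion at once. Remnant movement and string-vacuous movement are allowed.

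The exponent has the right order of growth. Every learner that avoids overgeneralization can be forced into $\Omega(n^{\lceil r/2\rceil})$ errors, and into exponentially many if $r$ is unbounded (Theorem 2). Thus the familiar pattern of a short step for case followed by an unbounded *wh*-step can be learned efficiently, while an unbounded step followed by a second step in general cannot.

### 1.1. Grammars

We use the grammars of (Kobele et al., 2002), adding only a name for each item.

**Definition 1**
A mirror theoretic grammar (MTG) is a finite set of lexical items, with a start category $T$. An item has a unique name, a possibly empty string, a strength (*strong* or *weak*), and a feature sequence consisting of

1. at most one complement selector ${=}c$, then
2. at most one specifier selector $b{=}$ or licensor $+f$, then
3. one category, and then
4. any number of licensees $-f$.

Expressions are trees of items. A *word* is a maximal chain of complements. There are two operations, each of which deletes the two features it matches.

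- *merge*: if the root of $e$ begins with ${=}c$ (or $c{=}$) and the root of $e'$ begins with $c$, then $e'$ becomes the complement (or specifier) of the root of $e$.
- *move*: if the root begins with $+f$, exactly one node begins with $-f$, and that node is outside the root's word, then the subtree at the top of that node's word is detached and becomes the specifier of the root.

An expression is complete if its only remaining feature is $T$, at the root. Each node is positioned after its specifier and before its complement. A word is pronounced as a unit, from the bottom up, at the position of its highest strong node, or of its lowest node if none is strong.

The learner will see names, but no features or strengths. In a *rigid* grammar distinct items have distinct strings, which serve as the names. In any other grammar, seeing names amounts to telling homophones apart, for instance by their meanings.

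### 1.2. Derivations

**Definition 2**
A selection tree (s-tree) is a finite rooted tree labelled with names, in which each vertex has at most one complement child and at most one specifier child.

The *merge* steps of a derivation form an s-tree. This tree determines the derivation, since *move* is a function. We call an s-tree *convergent* if it arises from the derivation of a complete expression. Movement never breaks up a word, so an s-tree and its expression have the same words.

'Above' and 'below' will always be strict, and will refer to the s-tree $t$. We write $t_v$ for the subtree at a vertex $v$, including $v$, and $t_W$ for the subtree at the top vertex of a word $W$. If $W$ is not the root word, $sel(W)$ is the parent of that top vertex.

A *token* is an occurrence of a licensee on a vertex. The *source* of the first token on $x$ is $x$. The *site* of a token is the lowest vertex above its source that has a matching licensor. The source of each later token on $x$ is the site of its predecessor. Sources and sites may be undefined. The next lemma adapts the description of minimalist derivations in (Graf, 2012).

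**Lemma 1** An s-tree is convergent iff

(a) every vertex names an item and has exactly the children, with the categories, that its selectors require, and the root has category $T$;

(b) *site* is a bijection from the tokens to the vertices with licensors; and

(c) no token has its site in its own word.

In that case every token is checked at its site.

*Proof:* A token comes to the front of its node when that node is selected, or when its predecessor is checked. It remains there until it is checked itself. The next matching licensor can therefore apply only by checking it. So in a complete derivation each token is checked at its site, and (a)–(c) follow.

Conversely, assume (a)–(c) and build the expression from the bottom up. Suppose that every licensor below $h$ has checked the token whose site it is. Then the tokens that match $h$ and stand at the front of their nodes are just those with site $h$. If $h$ has a licensor there is exactly one such token by (b), and *move* applies to it by (c). □

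In a convergent tree, the *host* of a non-root word $W$ is the vertex whose specifier it finally occupies. This is $sel(W)$ if $W$ has no tokens, and the highest site of its tokens otherwise. The other sites of its tokens are *intermediate*. The words hosted by vertices of $W$ are the *dependents* of $W$.

The *ending* of a vertex $h$ is the set of names above $h$ in its word. Put $\mathit{left}(h)=1$ if no name in this set is strong, and $\mathit{left}(h)=0$ otherwise. A dependent precedes $W$ iff its host has $\mathit{left}(h)=1$. So the *phrase* of $W$ is spelled out as the phrases of its left dependents, then $W$, then the phrases of its right dependents. On each side, higher hosts come first.

### 1.3. Locality

**Definition 3**
Fix $r\ge 0$. The *window* of a non-root word $W$ consists of the $r$ nearest vertices above $sel(W)$, or all of them if there are fewer. The root word has an empty window. A convergent tree is *$r$-local* if the intermediate sites of every word lie in its window. A grammar is $r$-local if all its convergent trees are.

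The $0$-local grammars are those in which no word moves twice (compare the normal form of Graf, Aksënova and De Santo, 2016). They already have the power of multiple context free grammars, even if silent items may occur only inside audible words. The construction follows (Harkema, 2001; Michaelis, 2001), with extra care over audibility.

**Proposition 1** Every multiple context free language without the empty string is generated by a $0$-local MTG in which every word has a nonempty pronunciation.

*Proof:* Take a grammar for the language whose rules use each component of each child exactly once (Seki et al., 1991). The *core* of a string of length at least three is what remains when its two outer letters are removed. Shorter strings have no core. Refine the nonterminals to record the outer letters of each component with a core, and the whole of every other component, and let them derive only the cores. Add a start symbol $T$ whose rules restore what was recorded.

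No two variables are now adjacent in any rule. So each rule splits into a *pooling* rule, which only lists the components of its children in some order, followed by zero or more *steps*. A step forms one new component $xwy$ from a nonempty terminal string $w$ and old components $x,y$, either of which may be absent. It passes on the other components. The rules for $T$ are steps.

Let $d$ bound the number of components of a nonterminal. A step outputs at least one component, so a maximal block of pooling rules in a derivation has at most $d$ steps directly below it. Absorbing each block into the step above it thus leaves finitely many rules. Refine each nonterminal other than $T$ by an injective labelling of its components with $f_1,\dots,f_d$. Keep the rules in which the children's components have pairwise distinct labels, and components that are passed on keep their labels. Every derivation can be so labelled, from the top down.

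Each rule now becomes a word, with its items linked by fresh categories. From the bottom up, it has

1. for each child, an item selecting that child as its specifier;
2. an item with the licensor for the label of $y$, if $y$ is present;
3. a strong item pronounced $w$;
4. an item with the licensor for the label of $x$, if $x$ is present;
5. an item with the parent's category and, unless this is $T$, the licensee for the label of the new component.

All items but the third are weak and silent. By induction, the expressions whose category is a nonterminal $A\ne T$ correspond to the tuples derived by $A$. They consist of one phrase per component, which spells that component and waits to move with its label. The rules for $T$ pass nothing on, and so give the complete expressions. No word has two tokens. □

## 2. Learning

Wexler and Culicover (1980) posed the problem of learning transformations from base structures paired with surface strings. They proved convergence in the limit under constraints on rules, without a polynomial bound. The unification learners of (Bonato and Retoré, 2001; Kobele et al., 2002) receive movement as part of their input. Indurkhya (2019) infers movement from annotated sentences with an SMT solver, without a guarantee of efficiency. Distributional learners (Yoshinaka, 2011; Kuriyama, 2026) need only strings, but treat subclasses in which the number of discontinuous components is fixed in advance. We know of no earlier polynomial bound for learning unobserved movement with arbitrarily many movers.

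Our learner maintains a vector space, as in the standard closure algorithm for subspaces (see Helmbold, Sloan and Warmuth, 1992). The work lies in showing that movement can be expressed by linear equations in polynomially many unknowns.

### 2.1. Selection Structures

An *s-structure* is a pair $\langle t,<\rangle$, where $t$ is an s-tree and $<$ is a total order on its words. The language $s(G)$ contains the pairs in which $t$ is convergent and $<$ is its spellout order. For rigid grammars these are the dependency structures of complete derivations in (Kobele et al., 2002), with the *move* arcs deleted. Throughout, $n$ is the number of items of $G$, and $K$ is the number of distinct endings in its convergent trees.

A learner reads members of $s(G)$ one at a time, and keeps as its hypothesis a set of s-structures. It makes an *error* whenever the next example is outside its hypothesis. It is *cautious* for a class if, for every $G$ in the class, its hypotheses on data from $s(G)$ are contained in $s(G)$.

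Unification is not cautious, even when the *move* arcs are given. Consider the rigid lexicon

$$\begin{array}{llll}
z::T & m::{=}T\ T & p::d{=}\ T & q::{=}T\ e{=}\ b\\
x::d\ {-f} & y::e\ {-f} & h::{=}T\ {+f}\ T & k::{=}b\ {+f}\ T
\end{array}$$

In every convergent tree $k$ checks $y$ and $h$ checks $x$. The algorithm of (Kobele et al., 2002) recovers the categories, but gives these two pairs different movement features. It therefore comes to accept the word $p\,q\,k\,h$ with $x$ and $y$ as its selected specifiers. The target rejects this tree, because two nodes begin with $-f$ when $k$ is reached.¹ Our learner must respect such intervention effects without seeing the movements that cause them.

¹ The example concerns that algorithm, and not the claim that some learner for the class exists.

### 2.2. Word Order

We first describe the spellout order by equalities between each word and its host. Fix a convergent tree. Let $\mathit{fill}(h)$ be $1$ if $h$ is a host and $0$ otherwise. Let $\mathit{up}(h)$ and $\mathit{down}(h)$ count the hosts above and below $h$ in its word. Put

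$$\deg(W)=\sum_{h\in W}\mathit{fill}(h),\qquad l(W)=\sum_{h\in W}\mathit{left}(h)\,\mathit{fill}(h).$$

To let the learner produce sentences as well as judge them, we allow fractional orders.

**Definition 4**
A *fractional order* assigns a rational $o(U,V)\in[0,1]$ to each pair of words, so that $o(U,U)=0$ and, for distinct $U,V,W$,

$$o(U,V)+o(V,U)=1,\qquad o(U,V)+o(V,W)-1\le o(U,W).$$

A total order is the special case in which $o(U,V)$ is $1$ when $U<V$ and $0$ otherwise. The *height* of a word is

$$H(V)=\sum_U o(U,V)\,\bigl(1-\deg(U)\bigr)-l(V).$$

This is a two-sided version of the stack height used in reading postfix notation.

**Lemma 2** A fractional order $o$ is the spellout order iff the following hold for every non-root word $V$, where $h$ is the host of $V$ and $W$ is the word containing $h$:

(O1) $o(V,U)=o(W,U)$ for every word $U$ outside $t_W$;

(O2) $o(V,W)=\mathit{left}(h)$;

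(O3) $H(V)=H(W)+\mathit{left}(h)\,\mathit{up}(h)-(1-\mathit{left}(h))\,\mathit{down}(h)$.

*Proof:* Let $P(W)$ be the set of words in the phrase of $W$. It lies within $t_W$, and $\sum_{U\in P(W)}(1-\deg U)=1$. Call $W$ *settled* if $o$ agrees with the spellout order on $P(W)$, and $o(V,U)=o(W,U)$ whenever $V\in P(W)$ and $U\notin P(W)$.

Suppose that all words below $W$ are settled, and that (O1) and (O2) hold for the dependents of $W$. Let $M$ consist of the words below $W$ that are hosted in $W$ or higher. Their phrases partition the words below $W$.

Let $V$ be a dependent of $W$ with host $h$. In $H(V)-H(W)$ the words outside $t_W$ cancel, by (O1). The phrase of each $U\in M\setminus\{V\}$ contributes $o(U,V)-o(U,W)$. The phrase of $V$ contributes $l(V)$ to the sum in $H(V)$, and $\mathit{left}(h)$ to the sum in $H(W)$. Hence

$$H(V)-H(W)=(1-\mathit{left}(h))(1-\deg W)+l(W)-\mathit{left}(h)+\sum_{U\in M\setminus\{V\}}\bigl(o(U,V)-o(U,W)\bigr).$$

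By (O2) and Definition 4, the terms of the last sum are all $\le0$ if $V$ is a left dependent, and all $\ge0$ if it is a right dependent. Let $b(V)$ be the number of dependents of $W$ spelled out between $V$ and $W$. This is $l(W)-1-\mathit{up}(h)$ in the first case and $\deg(W)-l(W)-1-\mathit{down}(h)$ in the second. In both cases, then, (O3) is equivalent to

$$\sum_{U\in M\setminus\{V\}}\bigl|o(U,V)-o(U,W)\bigr|=b(V).\tag{1}$$

If $o$ is the spellout order, every phrase is an interval. So every word is settled, and (O1), (O2) and (1) hold.

Conversely, assume (O1)–(O3). We show from the bottom up that every $W$ is settled. Let $V_1,\dots,V_l$ be its left dependents in spellout order, and sum (1) over them. The right side is $\binom l2$. On the left, the term with $V=V_i$ and $U=V_j$ is $o(V_i,V_j)$, and these terms already sum to $\binom l2$. So all the other terms vanish:

$$o(U,V_i)=o(U,W)\quad\text{for all } U\in M\setminus\{V_1,\dots,V_l\}.\tag{2}$$

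Now (1) reads $\sum_{j\ne i}o(V_i,V_j)=l-i$. Taking $i=1,2,\dots$ in turn gives $o(V_i,V_j)=1$ for $i<j$. The right dependents are treated symmetrically, and by (2) they follow the left ones.

Thus $W$ and its dependents are correctly ordered. They all stand in the same relation to each other member of $M$, by (2) and its mirror image, and to each word outside $t_W$, by (O1). Since the members of $M$ are settled, so is $W$. When $W$ is the root word, this says that $o$ is the spellout order. □

### 2.3. Equations

Fix $r$. The *entry* of a name in $G$ is its feature sequence. If the name is absent from $G$, or has more than $r+1$ licensees, its entry is a special value $\bot$. Such a name occurs in no $r$-local tree. The *type* of a tuple of names is the tuple of their entries, up to a bijective renaming of features that fixes $T$. The number of types of a given length depends only on that length and on $r$.

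**Definition 5**
A *symbol* is a triple $[\vec a,\tau,E]$, where $\vec a$ is a tuple of names, $\tau$ is a type of the same length, and $E$ is a finite set of names. Its value in $G$ is $1$ if $\vec a$ has type $\tau$ and no member of $E$ names a strong item, and $0$ otherwise. A *form* is a formal rational linear combination of symbols, evaluated linearly. Its *width* is the greatest length of its tuples. It is *plain* if all its sets $E$ are empty.

We use three facts.

1. Any function of the type of $k$ given vertices is expressed by a plain form of width $k$: sum over the types.
2. The product of a plain form of width $j$ and a form of width $k$ is expressed by a form of width $j+k$: concatenate the tuples, and sum over the types that extend both.
3. $\mathit{left}(h)$ is expressed by a symbol of width $0$.

That a token has its site at a distant vertex $h$ is a condition on every entry in between, so Lemmas 1 and 2 do not directly give forms of bounded width. We get around this by summing the required equalities over all the sites of one feature up to $h$. The sum does not depend on which token went to which site.

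**Lemma 3** For fixed $r$, one can compute from an s-tree $t$, in polynomial time, a list $\Phi(t,o)$ of forms with these properties.

1. They have width at most $4r+3$, and mention only names and endings occurring in $t$.
2. Their coefficients are affine functions of the numbers $o(U,V)$.
3. For every MTG $G$ and fractional order $o$, they all vanish in $G$ iff $t$ is convergent and $r$-local in $G$ and $o$ is its spellout order.

*Proof:* The list has four groups. In discussing each we assume that the earlier ones vanish in $G$. Square brackets around a statement denote its truth value.

*Group 1: selection.* We take the indicators of the following failures.

- Some vertex has entry $\bot$, or (a) fails at a vertex or an arc.
- The first licensee of a vertex matches the licensor of a higher vertex in its word.
- Some $r+2$ vertices of one word all have licensees.

There is one form for each choice of the vertices involved, and its width is at most $r+2$. Excluding the second failure is equivalent to (c). The third cannot occur in an $r$-local tree, where a word has at most $r+1$ tokens.

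*Group 2: windows.* Let $X(W)$ be the set of vertices of $W$ with licensees. Call a quantity *$W$-local* if it is determined by $X(W)$ and the type of the vertices in $X(W)$ and the window of $W$. Given such a quantity $g$ and a set $Y\subseteq W$, let $g_Y$ be its value computed as though $X(W)$ were $Y$, taken to be $0$ if some vertex of $Y$ has no licensee. Since $|X(W)|\le r+1$, inclusion–exclusion gives

$$g=\sum_{\substack{Y\subseteq Z\subseteq W\\ |Z|\le r+1}}(-1)^{|Z\setminus Y|}\,[Z\subseteq X(W)]\;g_Y .$$

Each term depends only on $Z$ and the window. So a $W$-local quantity is expressed by a plain form of width at most $2r+1$. If it may also consult one further given vertex, the width is at most $2r+2$.

By Group 1, no token of $W$ has its site in $W$ or at $sel(W)$. It is therefore $W$-local which tokens of $W$ have sites in the window, and where. For each $W$ we take the indicator that the following condition fails:

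> All but at most one of the tokens of $W$ have sites in its window, and the sites they have there are distinct.

This condition holds in an $r$-local tree. A convergent tree in which it holds for every word is $r$-local.

Given the condition, every token of $W$ has a source in $W$ or its window, since otherwise both it and its predecessor would be exceptions. If $W$ has tokens, its *last* token is the exception if there is one, and the token with the highest site if not.

*Group 3: checking.* Write $h'\sim h$ if both vertices have licensors and the licensors are equal. The definition of a site gives:

> (3) A token matches $h$ and has its source below $h$ iff its site is some $h'\in t_h$ with $h'\sim h$.

Let $D$ be a set of vertices closed under descendants, and let a number $\delta(h')$ be given for each vertex of $D$ with a licensor. Induction from the bottom gives:

> (4) All the $\delta(h')$ are zero iff $\sum_{h'\in t_h,\ h'\sim h}\delta(h')=0$ for every $h\in D$.

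Let $C(W,h)$ count the tokens of $W$ that match $h$ and have their source below $h$. Let $A(W,h)$ be $1$ if the last token is among them, and $0$ otherwise. Both are expressed by plain forms of width at most $2r+2$. For each vertex $h$ we take

$$\sum_W C(W,h)-\sum_{h'\in t_h}[h'\sim h].$$

Apply (3) and (4), with $\delta(h')$ one less than the number of tokens whose site is $h'$. We find that these forms vanish iff every vertex with a licensor is the site of exactly one token. We also take the number of tokens minus the number of licensors, a form of width $1$. Together these forms express (b).

By Lemma 1, Groups 1–3 vanish iff $t$ is convergent and $r$-local. The site of the last token of a word is then its host.

*Group 4: order.* Let $\mathit{stay}(W)$ indicate that $W$ has no tokens. Let $I(W,h')$ indicate that $h'$ is an intermediate site of $W$. Both are $W$-local, and the second is zero unless $h'$ is in the window of $W$. So

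$$\mathit{fill}(h)=[h\text{ has a licensor}]-\sum_W I(W,h)+\sum_{W:\ sel(W)=h}\mathit{stay}(W)$$

is plain and of width at most $2r+1$. Both sides of (O3) are therefore forms of width at most $2r+1$, with coefficients affine in $o$. Similarly,

$$B(h',h)=[h'\sim h]-\sum_W I(W,h')\,[h'\sim h]$$

is plain and of width at most $2r+2$, because $h'$ already belongs to the window in each nonzero summand. It indicates that $h'$ is a host and $h'\sim h$.

Consider now any requirement of the shape

$$\varphi(V)=\psi(h)\quad\text{whenever $V$ has its host $h$ in $D$},\tag{5}$$

where $D$ is closed under descendants. For words that do not move, we express it by the forms

$$\mathit{stay}(V)\,\bigl(\varphi(V)-\psi(sel(V))\bigr)\qquad(sel(V)\in D).$$

For words that move, we use

$$\sum_V A(V,h)\,\varphi(V)-\sum_{h'\in t_h}B(h',h)\,\psi(h')\qquad(h\in D).\tag{6}$$

Put $\delta(h')=\varphi(V)-\psi(h')$ if $h'$ hosts the moved word $V$, and $\delta(h')=0$ if $h'$ is an intermediate site. By (3), the value of (6) is $\sum_{h'\in t_h,\ h'\sim h}\delta(h')$. By (4), the forms (6) vanish iff (5) holds for all moved words.

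It remains to put (O1)–(O3) in the shape (5).

- For (O3), let $D$ contain all vertices, let $\varphi=H$, and let $\psi(h)$ be the right side of (O3).
- For (O1) and (O2), use one requirement for each word $U$. Let $D$ contain the vertices of $U$ and of all words $W$ such that $U$ is outside $t_W$. This set is closed under descendants. Let $\varphi(V)=o(V,U)$. Let $\psi(h)=\mathit{left}(h)$ if $h\in U$, and $\psi(h)=o(W,U)$ if $h\in W\ne U$.

By Lemma 2, the resulting forms vanish iff $o$ is the spellout order. Each product in them has a plain factor independent of $o$, and has width at most $(2r+2)+(2r+1)$. For fixed $r$, all the lists and sums above have polynomially many terms. □

### 2.4. Learning

**Theorem 1** For every $r$ there are a constant $c_r$ and a learner with the following properties, for every $r$-local MTG $G$ and every sequence of examples from $s(G)$.

1. Its hypothesis always contains the examples seen and is contained in $s(G)$.
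2. It makes at most $N=c_rKn^{4r+3}$ errors, and changes its hypothesis only on an error.
3. It updates its hypothesis, and decides whether a given s-structure belongs to it, in polynomial time.
4. Given an s-tree $t$ alone, it finds in polynomial time the order $<$ for which $\langle t,<\rangle$ is in its hypothesis, or reports that there is none.

Time is measured in the size of the current input and of the at most $N$ examples on which the learner has erred.

*Proof:* Let $\mathcal V$ be the span of the forms $\Phi(t,<)$ of the examples seen. The hypothesis is

$$\{\langle t,<\rangle \mid \Phi(t,<)\subseteq\mathcal V\}.$$

It contains the examples. By Lemma 3 their forms vanish in $G$, and hence so does every form in $\mathcal V$. By Lemma 3 again, the hypothesis is contained in $s(G)$.

An error increases the dimension of $\mathcal V$, and any other example leaves $\mathcal V$ unchanged. Every symbol occurring in $\mathcal V$ consists of at most $4r+3$ names of $G$, one of a bounded number of types, and one of the $K$ endings. This bounds the dimension by $N$.

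Updating and membership are Gaussian elimination over the symbols that actually occur.

Finally, given $t$, the condition $\Phi(t,o)\subseteq\mathcal V$ is a system of linear equations in the unknowns $o(U,V)$. Together with Definition 4 it is a linear program of polynomial size, so we can find a rational solution, or show that none exists, in polynomial time (Khachiyan, 1979). The forms of any solution vanish in $G$. By Lemma 3, the solution is the spellout order of $t$. □

**Corollary 1** Let $G$ be $r$-local.

1. The learner identifies $s(G)$ in the limit, in the sense of (Gold, 1967).
2. There is a set $F\subseteq s(G)$ of at most $N$ structures such that every $r$-local $G'$ with $F\subseteq s(G')$ has $s(G)\subseteq s(G')$.
3. After $m$ independent examples from any distribution on $s(G)$, the probability of an error on the next is at most $N/(m+1)$.

*Proof:* After its last error on an enumeration of $s(G)$, the hypothesis contains every example, and so equals $s(G)$. For the second claim, let $F$ be the examples on which the learner erred, and apply the first part of Theorem 1 to $G'$. For the third, consider $m+1$ examples. Each one that would be rejected after the other $m$ has a form outside the span of their forms. These forms, one per such example, are linearly independent, so there are at most $N$ of them. The claim follows by symmetry. □

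When words have bounded length, the learner can also do without morphological analysis, and without being shown silent affixes. Give each *word form* (sequence of items making up a word) a distinct atomic label. A *word tree* has one labelled vertex per word, with its children numbered in order of selection, together with the surface order. It is an ordinary dependency tree with numbered argument roles.

**Corollary 2** For fixed $r$ and $m$, Theorem 1 holds for the word trees of $r$-local MTGs whose words have at most $m$ items, with an error bound polynomial in the number of word forms. For $r=0$ the bounds are polynomial in $m$ as well.

*Proof:* The learner expands a vertex labelled $w$ with $k$ children into a chain of $k(m+1)+m$ vertices, the $j$th from the bottom being named $\langle w,k,j\rangle$. It attaches the $i$th child at position $i(m+1)$.

To obtain a grammar for the expansions, place the items of each word form along its chain in their original order, with those that select specifiers at these positions. Fill the other positions with weak items that have no specifier feature or licensee. Link the chain by fresh categories, and give its top vertex the category of the word. By Lemma 1, convergence, hosts and order are preserved. The new grammar has fewer than $(m+1)^2$ items and endings per word form. It is $(r+1)(m+1)^2$-local, and $0$-local if $r=0$. □

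This covers minimalist grammars with overt phrasal movement (Stabler, 1997) too. A minimalist item $u::{=}c\ \alpha\ a\ \beta$, with category $a$ and licensees $\beta$, behaves exactly like a word consisting of an item with $c{=}$, a strong item pronounced $u$, and one item for each selector or licensor in $\alpha$, with $a\,\beta$ at the top.

In summary, the algorithm is as follows.

**Input:** a bound $r$, and a sequence of s-structures of some $r$-local MTG

1. Start with $\mathcal V=\{0\}$.
2. On receiving $\langle t,<\rangle$, enlarge $\mathcal V$ by the span of $\Phi(t,<)$.
3. To judge $\langle t,<\rangle$, accept it iff $\Phi(t,<)\subseteq\mathcal V$.
4. To pronounce $t$, solve $\Phi(t,o)\subseteq\mathcal V$ for a fractional order $o$, and say nothing if there is none.

## 3. Limits

### 3.1. Intermediate Steps

Our lower bounds on errors share one argument. Write $[m]$ for $\{1,\dots,m\}$.

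**Lemma 4** Suppose there is a grammar $G_S$ for each $S\subseteq[k]\times[m]$, and a distinct example $e_{\vec\imath}$ for each $\vec\imath\in[m]^k$, such that $G_S$ generates $e_{\vec\imath}$ iff $(j,i_j)\in S$ for some $j$. Then any learner cautious for these grammars makes $m^k$ errors on some sequence of examples from one of them.

*Proof:* Let $S=[k]\times[m]$ and present every $e_{\vec\imath}$ once. Removing the pairs $(j,i_j)$ from $S$ gives a grammar that generates all these examples except $e_{\vec\imath}$. So the learner cannot accept $e_{\vec\imath}$ before seeing it. □

We also consider learners that need not be cautious. A *predictor* is shown arbitrary s-structures, guesses whether each is in $s(G)$, and is then told the answer (Littlestone, 1988). Theorem 1 provides one that makes at most $N$ mistakes. For the converse we use the local generator assumption of (Daniely and Vardi, 2021):

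> (LG) For every constant $s>1$ there are $k$ and $P:\{0,1\}^k\to\{0,1\}$ with this property. Draw $\nu^s$ tuples of $k$ distinct indices from $[\nu]$, independently and uniformly. Given the tuples, no probabilistic polynomial time algorithm distinguishes, with advantage above $1/3$, the values of $P$ on those tuples of a uniformly random $\xi\in\{0,1\}^\nu$ from uniformly random bits.

**Theorem 2** The following hold even for rigid grammars with no silent items, $K\le n$, three movement features, and only one item with more than one licensee.

1. For fixed $r\ge1$, every cautious learner for the $r$-local grammars makes $\Omega(n^{\lceil r/2\rceil})$ errors in the worst case. With no bound on $r$, it makes $2^{\Omega(n)}$. Its running time is irrelevant.
2. Under (LG), there is no constant $c$ such that for every $r$ some polynomial time predictor for the $r$-local grammars makes $O((n+\ell)^c)$ mistakes on structures of size at most $\ell$.

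*Proof:* Let $G_S$ have the following weak items, for $j\in[k]$ and $i\in[m]$:

$$\begin{array}{ll}
x::c_0\ {-f}\ {-g} & v::c_k{=}\ a_0\ {-g'}\\
p_j::c_{j-1}{=}\ b_j & z_0::a_0{=}\ a_1\\
u_{j,i}::{=}b_j\ {+f}\ c_j\ {-f}\quad\text{if }(j,i)\in S\qquad & z_1::{=}a_1\ {+g}\ a_2\\
u_{j,i}::{=}b_j\ c_j\quad\text{if }(j,i)\notin S & z_2::{=}a_2\ {+g'}\ a_3\\
& z_3::{=}a_3\ {+f}\ T
\end{array}$$

There is one tree satisfying (a) for each $\vec\imath\in[m]^k$, and there are no others. Its words are $x$, then $W_j=p_ju_{j,i_j}$ for $j=1,\dots,k$, then $v$, and then $Z=z_0z_1z_2z_3$, each selected by the next. Let $e_{\vec\imath}$ be this tree with the order

$$W_1\ \cdots\ W_k\ v\ x\ Z.$$

Call $W_j$ *active* if $(j,i_j)\in S$. If no word is active, the first token of $x$ has site $z_3$ and the second has no site. The tree is then not convergent.

Otherwise $x$ moves to the first active word and then to $z_1$. Each active word moves to the next active word, and the last one, say $W_j$, moves to $z_3$. The word $v$ moves to $z_2$. By induction along the active words, the phrase of $W_j$ is $W_1\cdots W_j$. The phrase of $v$ is $W_{j+1}\cdots W_k\,v$. So the order is the one displayed, whichever words are active, and Lemma 4 applies.

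The only intermediate site is at most $2k-1$ vertices above $sel(x)=p_1$, so $G_S$ is $(2k-1)$-local. It has $n=km+k+6$ items and at most $km+4$ endings. For the first claim, take $k=\lceil r/2\rceil$ and let $m$ grow, or take $m=2$ and let $k$ grow.

For the second claim, suppose that $c\ge1$ is such a constant, and take $k$ and $P$ from (LG) with $s=c+1$. Add the weak items $y_0::T{=}\ a_4$ and $y_1::{=}a_4\ T{=}\ T$. Their word joins two structures and has no licensor, so the result is generated iff both parts are.

Let $m=2\nu$, identify $[m]$ with the literals in $\nu$ variables, and put $(j,i)\in S$ iff the literal $i$ is true under $\xi$. The value of $P$ on a tuple is a conjunction of at most $2^k$ clauses of $k$ literals each. It is therefore the membership in $s(G_S)$ of a structure with boundedly many vertices, which can be built without knowing $\xi$.

Run the predictor for $r=2k-1$ on these $\nu^{c+1}$ structures, under its polynomial time limit, using the given bits as answers. If the bits come from $\xi$, it makes $O(\nu^c)$ mistakes. If they are random, then with probability tending to $1$ it fails to finish or errs on more than a quarter of them. This contradicts (LG). □

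### 3.2. Endings, Trees and Hypotheses

Theorem 1 has three further restrictions. Its bound involves $K$, which can be exponential in $n$ when affixes combine freely. Its learner is given the selection relations. And its hypothesis is a procedure for judging and pronouncing trees, rather than a lexicon. Each restriction is needed already for $r=0$.

**Proposition 2**

1. On rigid grammars without movement, a cautious learner can be forced into more than $K/2$ errors, with $n=O(\log K)$.
2. If it is given only strings, with word and morpheme boundaries marked, a cautious learner for those grammars can be forced into $2^{\Omega(n)}$ errors.
3. It is NP-hard to decide whether a set of s-structures is contained in $s(G)$ for some $0$-local $G$. Unless P = NP, no polynomial time algorithm finds such a $G$ whenever one exists.

*Proof:* For the first two claims we use Lemma 4 with $m=2$.

1. Take $x::a$, $\ p::a{=}\ c_0$ and $u_{j,i}::{=}c_{j-1}\ c_j$, where $c_k=T$. Let $u_{j,i}$ be strong iff $(j,i)\in S$. In $e_{\vec\imath}$, the word $p\,u_{1,i_1}\cdots u_{k,i_k}$ precedes its specifier $x$. This order is correct iff some $u_{j,i_j}$ is strong. There are $2^k$ errors, while $K=2^{k+1}-1$ and $n=2k+2$.

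2. Take weak items $x::T$, $\ q::T{=}\ b$ and $y::{=}b\ T{=}\ T$. If $(j,i)\in S$, add $u_{j,i}::T$ and $w_{j,i}::{=}b\ T{=}\ T$. Otherwise add $u_{j,i}::T{=}\ T$ and $w_{j,i}::{=}b\ T$. A sequence of words of category $T$ is generated iff it is a well-formed postfix expression, the arity of a word being its number of specifier selectors. Let $e_{\vec\imath}$ be
$$x\ \ u_{1,i_1}\ \cdots\ u_{k,i_k}\ \ (q\,y)\ \ x\ \ (q\,w_{1,i_1})\ \cdots\ (q\,w_{k,i_k}),$$
where each item outside parentheses is a word of its own. If $\sigma$ of the pairs $(j,i_j)$ lie in $S$, the stack has height $1+\sigma$ before the binary word $q\,y$. So $\sigma\ge1$ is necessary. It is also sufficient, since the second $x$ restores the height to $1+\sigma$ and the remaining words reduce it to $1$.

3. We reduce from the NP-complete problem of choosing a set of variables that contains exactly one member of each of some given triples (Schaefer, 1978). The data include the one-vertex structure $y$. For each triple $\{i,j,k\}$ they also include a structure with root word $W=p\,q\,u_iu_ju_k$, in which $p$ selects $x$, $q$ selects $y$, and the order is $x\ y\ W$.

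   Suppose a $0$-local grammar generates these. Then $y$ has no licensee, so its host is $q$. If $x$ stayed at $p$ it would follow $y$. So $x$ moves, and has exactly one token. The root word has none. By (b), exactly one of $u_i,u_j,u_k$ has a licensor, and the variables whose items have licensors form a solution.

   Conversely, given a solution, take the weak items $x::a\ {-f}$, $\ y::T$, $\ p::a{=}\ b$ and $q::{=}b\ T{=}\ T$. Add $u_i::{=}T\ {+f}\ T$ if $i$ is chosen, and $u_i::{=}T\ T$ if not. This grammar is $0$-local and generates the data. Finally, an algorithm that finds grammars could be run under its time limit, and a solution read off its output and checked. □
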